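# The Statistical Price of Computational Sufficiency: Rates for the Best Graph Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu (2018) showed that least squares with a solar penalty is computationally sufficient for all likelihoods invariant under the reflection group of the penalty. This covers the Poisson or logistic likelihood exactly when the penalty is built on a graph. We ask how accurately such a penalty can estimate a Hölder function of smoothness $s\ge1$ from $n$ samples on a $d$-dimensional dyadic grid in Gaussian noise. For every graph and all weights and order constraints chosen independently of the data, the worst-case mean absolute error is at least $n^{-1/\kappa}$ up to logarithms, where $\kappa=d+2-\tfrac12(1-\tfrac1s)\min(d-1,4)$. This is polynomially slower than the minimax rate whenever $s>1$. When $d\le3$ or $s\le2$, we construct a fused lasso that attains the bound up to logarithms. In the plane the best rate is therefore $n^{-2s/(7s+1)}$, which improves with every additional degree of smoothness.

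## 1 Introduction

Let $x\in\mathbb R^n$ hold noisy samples of a smooth function, and suppose that we want one penalized fit to serve several likelihoods.

> How much accuracy must we give up to use a penalty for which this is guaranteed?

We study this question for the solar penalties of Vu (2018).

### 1.1 Motivation

A solar penalty is the support function $h_C$ of a sum $C$ of line segments and rays. Its least squares fit is
$$U(x)=\arg\min_\theta\ \tfrac12\|x-\theta\|_2^2+h_C(\theta).$$
Reflections along the summands of $C$ generate a group $\mathcal G$. Extending a result of Dümbgen and Kovac (2009), Vu (2018, Theorem 6.1) proved that, under strong duality, $U(x)$ is computationally sufficient for minimizing $\phi(\theta)-\langle x,\theta\rangle+h_C(\theta)$ for every $\mathcal G$-invariant convex generator $\phi$.

For the fused lasso, $\mathcal G$ consists of permutations, so the theorem covers the usual exponential families. Trend filtering is more accurate on smooth signals, but its group is too large to cover them. Vu proposed perturbing its base vectors to obtain a better group while keeping its good properties. We show that no perturbation whose group preserves the Poisson or logistic likelihood can keep its rate of convergence.

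### 1.2 What this paper shows

Put
$$\gamma=\tfrac12\min(d-1,4),\qquad \kappa=d+2-\gamma\,(1-1/s).\tag{1.1}$$
Up to logarithms, no fixed solar penalty with a permutation group has worst-case error below $n^{-1/\kappa}$ on the Hölder ball of smoothness $s\ge1$, for a dyadic grid with Gaussian noise.

| $d$ | Minimax rate | Lower bound $n^{-1/\kappa}$ | Attained here for |
|---|---|---|---|
| $1$ | $n^{-s/(2s+1)}$ | $n^{-1/3}$ | $s\ge1$ |
| $2$ | $n^{-s/(2s+2)}$ | $n^{-2s/(7s+1)}$ | $s\ge1$ |
| $3$ | $n^{-s/(2s+3)}$ | $n^{-s/(4s+1)}$ | $s\ge1$ |
| $4$ | $n^{-s/(2s+4)}$ | $n^{-2s/(9s+3)}$ | $1\le s\le2$ |
| $\ge5$ | $n^{-s/(2s+d)}$ | $n^{-s/(ds+2)}$ | $1\le s\le2$ |

The lower bound assumes nothing about the geometry of the graph. Its main step is that accuracy forces the graph to split, at small cost, into mostly local pieces. These pieces are too small to remove the noise. The upper bound uses edges of many lengths to keep the level sets of the fit flat.

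Section 2 sets up the problem. Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 draws consequences and compares them with earlier work. Section 6 describes what remains open.

## 2 Preliminaries

### 2.1 Graph penalties

The Poisson generator $\sum_i\exp\theta_i$ and the logistic generator $\sum_i\log(1+\exp\theta_i)$ are bounded on the ray through $\theta$ exactly when $\theta\le0$. An orthogonal map preserving either generator therefore preserves an orthant, and so is a permutation. A permutation that is a reflection is a transposition. Hence $\mathcal G$ preserves either generator exactly when the penalty has the following form.

**Definition 2.1.** A *graph penalty* is the support function of
$$C=\Big\{\sum_{e\in E}\alpha_er_e:\ \alpha_e\in I_e\Big\}.$$
Here $E$ is a finite family of edges $e=(i,j)$, $r_e$ is the $i$th standard basis vector minus the $j$th, and each $I_e$ is a nonempty closed interval, possibly unbounded.

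Examples include the weighted fused lasso, isotonic regression and nearly isotonic regression on any graph. An edge can be reversed by negating its interval.

The residual $z(x)=x-U(x)$ is the projection of $x$ onto $C$. Thus $y=U(x)$ if and only if
$$x-y=\sum_e\alpha_er_e\quad\text{with}\quad\alpha_e\in\arg\max_{\alpha\in I_e}\alpha\langle r_e,y\rangle.\tag{2.1}$$
We write $\alpha_e(x)$ for a choice of these coefficients.

**Lemma 2.2.** *For a graph penalty and almost every $x$, the Jacobian $J(x)$ of $U$ averages over the blocks of a partition, and $U(x)$ is constant on each block. Consequently $U$ preserves the coordinatewise order, commutes with adding constants, and is nonexpansive in $\ell_1$ and $\ell_\infty$. Also $\sum_iU_i(x)=\sum_ix_i$.*

These facts are standard; compare Tibshirani and Taylor (2012) and Crandall and Tartar (1980). Appendix A gives a proof.

### 2.2 The best achievable risk

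Fix $d\ge1$ and $s\ge1$. Let $n=N^d$ with $N$ a power of two. The *sites* $u_1,\dots,u_n$ are the centers of the dyadic cubes of side $1/N$ in $[0,1]^d$. We identify a function with its vector of values at the sites.

The Hölder ball $\mathcal H^s$ consists of the functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of the last order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $1$. For standard Gaussian $\varepsilon\in\mathbb R^n$, define
$$\mathcal R_n=\inf_C\ \sup_{f\in\mathcal H^s}\ \frac1n\,\mathbb E\|U(f+\varepsilon)-f\|_1 .$$
The infimum is over graph penalties. They may depend on $n,d,s$, but not on the data.

Throughout, $L=\log n$, $n$ is large, and implied constants depend only on $d$ and $s$. Note that $\kappa>d$.

## 3 From accuracy to locality

**Theorem 3.1.** *For all $d\ge1$ and $s\ge1$, and all large $n$, we have $\mathcal R_n\ge n^{-1/\kappa}L^{-4}$.*

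Put $\rho=n^{-1/\kappa}L^{-4}$. We suppose that for infinitely many $n$ some graph penalty satisfies
$$\mathbb E\|U(f+\varepsilon)-f\|_1\le n\rho\quad\text{for all }f\in\mathcal H^s,\tag{3.1}$$
and derive a contradiction. Choose powers of two
$$\delta\asymp n^{-1/\kappa}L^{-2},\qquad R\asymp n^{-1/(s\kappa)}.$$
Then $\rho/\delta\asymp L^{-2}$ and $\delta/R\to0$, and $N\delta$ exceeds a positive power of $n$.

### 3.1 Probes and pieces

Fix a small constant $a>0$. The *probes* are the $K=O(L)$ functions
$$u\mapsto\pm aR^s\sin(2^l\pi u^{(p)}),\qquad 1\le p\le d,\quad 1\le l\le\log_2(1/R),$$
where $u^{(p)}$ is the $p$th coordinate. They lie in $\mathcal H^s$, and their signs at a site identify its dyadic cube of side $R$. Using the same noise for all probes, let
$$A_f=\{i:U_i(f+\varepsilon)>0\}.$$

Let $M$ count the pairs $(i,f)$ for which exactly one of $i\in A_f$ and $f(u_i)>0$ holds. A site in no such pair is *well coded*. For each probe, a fraction $O(L^{-2})$ of the sites have $|f(u_i)|\le R^s/L^2$. By (3.1), the expected number of mistakes at the other sites is at most $n\rho L^2/R^s=O(n/L^2)$. Hence
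$$\mathbb EM=O(n/L).\tag{3.2}$$

A *piece* is a class of sites that belong to the same sets $A_f$. Its *home* is the dyadic cube of side $R$ specified by these memberships for the probes with a plus sign. A well-coded site lies in the home of its piece. An edge is *cut* if it joins different pieces.

For $x\in\mathbb R^n$, define the slack
$$S(x)=\sum_f\ \sum_{e\text{ crossing }A_f}|\alpha_e(f+\varepsilon)-\alpha_e(x)|.$$
For each cut edge, pick a probe $f$ whose set it crosses, and replace $I_e$ by $\{\alpha_e(f+\varepsilon)\}$. Let $U'$ be the fit for this new graph penalty, which depends on $\varepsilon$. It acts separately on each piece.

**Lemma 3.2.** *For every $x$, we have $\|U'(x)-U(x)\|_1\le2S(x)$. For $\theta\in\mathcal H^s$ and any possibly random $p\in[0,\delta]^n$,*
$$\mathbb E\,S(\theta+p+\varepsilon)=O(n\delta/L).$$

*Proof.* In $z(x)=\sum_e\alpha_e(x)r_e$, replace the coefficients of cut edges by their frozen values, and call the result $z'$. By (2.1), $U'(U(x)+z')=U(x)$. Since $\|z'-z(x)\|_1\le2S(x)$, nonexpansiveness gives the first claim.

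Orient an edge crossing $A_f$ so that it leaves $A_f$. Then (2.1) gives $\alpha_e(f+\varepsilon)=\max I_e$. Therefore
$$S(x)=\sum_f\langle z(f+\varepsilon)-z(x),1_{A_f}\rangle .$$
By (3.1), $\mathbb E\|z(f+\varepsilon)-z(\theta+\varepsilon)\|_1\le2n\rho$.

By Lemma 2.2, the vector $z(\theta+p+\varepsilon)-z(\theta+\varepsilon)$ has sum zero and entries in $[-\delta,\delta]$. The probes come in opposite pairs, so $\sum_f1_{A_f}$ is within $\ell_1$ distance $M$ of a constant vector. Thus the expected slack is at most $2Kn\rho+\delta\,\mathbb EM$. ∎

### 3.2 Dimensions at most five

The fit averages only over sites with nearly equal signal values. If there are few such sites nearby, it hardly responds to a local change of the signal.

**Lemma 3.3.** *Let $\theta\in\mathbb R^n$, and let $p\le p'$ be vectors in $[0,\delta]^n$ that agree outside a set $W$. Suppose that for each $i\in W$ at most $q$ sites $j\in W$ have $|\theta_j-\theta_i|\le4\delta$. Then*
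$$\sum_{i\in W}\mathbb E\big[U_i(\theta+p'+\varepsilon)-U_i(\theta+p+\varepsilon)\big]\le2\sum_{i\in W}\mathbb E|U_i(\theta+\varepsilon)-\theta_i|+3\delta^2|W|\sqrt q .$$

*Proof.* At a point $\tilde p$ of the segment from $p$ to $p'$, put $x=\theta+\tilde p+\varepsilon$. The derivative of $\sum_{i\in W}\mathbb EU_i(x)$ along the segment is at most $\delta\,\mathbb E\sum_{i,j\in W}J_{ij}(x)$.

Call $i$ bad if $|U_i(\theta+\varepsilon)-\theta_i|>\delta$. Since $J$ is doubly stochastic, the entries with a bad index sum to at most twice the number of bad sites in $W$. This gives the first term.

At the other sites, $|U_i(x)-\theta_i|\le2\delta$. If $J_{ij}>0$ for two such sites, then $U_i(x)=U_j(x)$. So $j$ belongs to $W_i=\{j\in W:|\theta_j-\theta_i|\le4\delta\}$.

Take a smooth nondecreasing $\psi$ with $|\psi|\le3\delta$ and $\psi'=1$ on $[-2\delta,2\delta]$. By Gaussian integration by parts (Stein, 1981), the remaining entries in row $i$ have expected sum at most
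$$\mathbb E\Big[\psi'(U_i(x)-\theta_i)\sum_{j\in W_i}J_{ij}\Big]=\mathbb E\Big[\psi(U_i(x)-\theta_i)\sum_{j\in W_i}\varepsilon_j\Big]\le3\delta\sqrt q.\qquad∎$$

*Proof of Theorem 3.1 for $d\le5$.* We place a concave cap on each piece and show that $U'$ lowers it on average. This will contradict conservation of the sum.

**Step 1: scales.** Let $\Gamma(v)=(R^2+\|v\|_2^2)^{1/2}$. Its gradient has norm below $1$, and its Hessian is at least $R^2\Gamma^{-3}I$. We can therefore choose a power of two $\ell\asymp\sqrt{\delta R}$ such that
$$a\big[\Gamma(v')-\Gamma(v)-\langle\nabla\Gamma(v),v'-v\rangle\big]\ge\delta\tag{3.3}$$
whenever $\|v\|_\infty\le R$ and $\|v'-v\|_2\ge\ell$. Since $d\le5$, we have $\kappa=\frac{d+5}2+\frac{d-1}{2s}$, and so
$$n\delta^3\ell^{d-1}\asymp L^{-(d+5)}\to0.\tag{3.4}$$

Let $\mathbb B_1\subset\mathbb B_2$ be the balls of radii $a$ and $2a$ about $(3a,0,\dots,0)$. For $c\in\mathbb B_2$, the function $\theta_c(u)=\langle c,u\rangle$ lies in $\mathcal H^s$.

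**Step 2: local bumps have little effect.** Divide $[0,1]^d$ into dyadic cubes $Q$ of side $\ell$. Let $Q^*$ be the set of sites in $Q$ or in a cube touching it. Select each cube with probability $\eta=6^{-d}/2$, independently of the others and of $\varepsilon$. Let $P$ be the union of the selected sets $Q^*$.

For $i\in Q$, put $P_i=P\cup Q^*$ and
$$\beta_i(c)=\mathbb E_P\big|U'_i(\theta_c+\delta1_{P_i}+\varepsilon)-\theta_c(u_i)\big|.$$
We claim that, uniformly over $c\in\mathbb B_2$,
$$\sum_i\mathbb E\beta_i(c)\le(3^d\eta+o(1))\,n\delta.\tag{3.5}$$
This follows by adding four errors.

1. The set $P_i$ has the law of $P$ given that $Q$ is selected. By Lemma 3.2, replacing $U'$ by $U$ costs at most $2\eta^{-1}\mathbb ES(\theta_c+\delta1_P+\varepsilon)=o(n\delta)$.
2. To replace $P_i$ by $P$, condition on $P$ and apply Lemma 3.3 to each $W=Q^*$. All the differences in that lemma are nonnegative. Since $c_1\ge a$, we can take $q=O(n\delta\ell^{d-1})$. Each site lies in at most $3^d$ sets $Q^*$, so the cost is $o(n\delta)$ by (3.1) and (3.4).
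3. Removing $\delta1_P$ costs at most $\delta\,\mathbb E|P|\le3^d\eta n\delta$.
4. The remaining error is at most $n\rho=o(n\delta)$.

**Step 3: the caps.** Let $o_i$ be the center of the home of the piece containing $i$. Draw $c$ uniformly from $\mathbb B_1$, independently of everything else, and put
$$g_i=\langle c,u_i\rangle-a\Gamma(u_i-o_i),\qquad c^i=c-a\nabla\Gamma(u_i-o_i).$$
By concavity and (3.3), the following holds throughout the piece containing $i$:
$$g\le\theta_{c^i}+\delta1_{P_i}+\big[g_i-\theta_{c^i}(u_i)-\delta\,1\{i\text{ well coded}\}\big].$$
On that piece, $U'$ preserves order and commutes with constants. Hence
$$U'_i(g+\varepsilon)-g_i\le\beta_i(c^i)-\delta\,1\{i\text{ well coded}\}.$$

The left sides sum to $\sum_i\varepsilon_i$, which has mean zero. Given $\varepsilon$, the slope $c^i$ is uniform on a translate of $\mathbb B_1$ inside $\mathbb B_2$. Its density is thus at most $2^d$ times the uniform density on $\mathbb B_2$. Now (3.2) and (3.5) give
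$$0\le(6^d\eta+o(1))\,n\delta-\delta(n-\mathbb EM)=\big(-\tfrac12+o(1)\big)n\delta,$$
a contradiction. ∎

### 3.3 Dimensions above five

In higher dimensions, the edges cannot carry enough flow to cancel the noise at scale $\delta$.

*Proof of Theorem 3.1 for $d>5$.* Let $\bar\varepsilon$ be the vector of averages of $\varepsilon$ over the dyadic cubes $Q$ of side $\delta$. Since $\kappa=d+2/s$, its entries have standard deviation
$$\tau=(n\delta^d)^{-1/2}\asymp RL^d.$$
The reflected noise $\varepsilon'=\varepsilon-2\bar\varepsilon$ is again standard Gaussian. Let $A$ be the union of the cubes on which $\bar\varepsilon<0$.

**Step 1: approximating $A$ by level sets.** Let $\mathcal L$ consist of the $2d$ functions $\pm u^{(p)}$. Let $\widehat Q$ be the set of sites $i$ such that

- $i\in A_f$ for every probe $f$ that is positive inside $Q$, and
- $U_i(\theta+\varepsilon)>\inf_Q\theta$ for every $\theta\in\mathcal L$, where the infimum is over the solid cube.

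Call a site *ambiguous* if it lies in $A_f\cap A_{-f}$ for some probe $f$. Let $\widehat A$ be the union of the ambiguous sites and the sets $\widehat Q$ with $Q\subseteq A$.

Suppose that a site is well coded, is more than $\delta/L$ from the boundary of its cube, and has error below $\delta/L$ for every $\theta\in\mathcal L$. Then it is not ambiguous, and it belongs to $\widehat Q$ exactly when $Q$ is its own cube. So (3.1) and (3.2) give $\mathbb E|\widehat A\triangle A|=o(n)$.

We have $z(\varepsilon')-z(\varepsilon)=-2\bar\varepsilon-U(\varepsilon')+U(\varepsilon)$. The Cauchy–Schwarz inequality and (3.1) with $f=0$ now yield
$$\mathbb E\langle z(\varepsilon')-z(\varepsilon),1_{\widehat A}\rangle\ge\big(\sqrt{2/\pi}-o(1)\big)n\tau.\tag{3.6}$$

**Step 2: the flow out of $\widehat A$.** Orient each boundary edge as $e=(i,j)$ with $i\in\widehat A$ and $j\notin\widehat A$. The inner product in (3.6) is the sum of $\alpha_e(\varepsilon')-\alpha_e(\varepsilon)$ over these edges. If a signal $f$ has $U_i(f+\varepsilon)>U_j(f+\varepsilon)$, then (2.1) bounds this term by $|\alpha_e(f+\varepsilon)-\alpha_e(\varepsilon)|$. In particular, the edges that leave some probe set $A_f$ contribute at most $S(\varepsilon)$.

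For any other boundary edge, $j$ lies in every probe set containing $i$. Thus $i$ is not ambiguous, and $i\in\widehat Q$ for some $Q\subseteq A$. This cube lies in the home of the piece containing $i$. As $j\notin\widehat Q$, some $\theta\in\mathcal L$ satisfies
$$U_i(\theta+\varepsilon)>\inf_Q\theta\ge U_j(\theta+\varepsilon).\tag{3.7}$$

Fix $\theta$, and put $D_e=\alpha_e(\theta+\varepsilon)-\alpha_e(\varepsilon)$. We must sum $|D_e|$ over the edges in (3.7). The cut edges contribute at most
$$\sum_{e\text{ cut}}|D_e|\le S(\theta+\varepsilon)+S(\varepsilon).$$

As $Q$ ranges over one home, $\inf_Q\theta$ takes $R/\delta$ values. Let $t_i$ count the values for the home of $i$'s piece that lie below $U_i(\theta+\varepsilon)$. On every uncut edge, (2.1) gives $D_e\langle r_e,t\rangle\ge0$. On the uncut edges in (3.7), $\langle r_e,t\rangle\ge1$. These edges therefore contribute at most
$$\sum_{e\text{ uncut}}D_e\langle r_e,t\rangle\le\frac R\delta\Big(\|z(\theta+\varepsilon)-z(\varepsilon)\|_1+\sum_{e\text{ cut}}|D_e|\Big).$$

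By (3.1) and Lemma 3.2, the left side of (3.6) is $O(nR/L)$. This contradicts $\tau\asymp RL^d$. ∎

## 4 Existence of a matching penalty

**Theorem 4.1.** *If $d\le3$ or $s\le2$, a fused lasso with weights in $[0,\infty]$ has worst-case risk at most $n^{-1/\kappa}L^{O(1)}$ on $\mathcal H^s$.*

### 4.1 The graph

Choose a power of two $b\asymp n^{-1/\kappa}$. Use infinite weights to make the fit constant on dyadic *bins* of side $b$, and index the bins by $\Omega=\{1,\dots,1/b\}^d$. The bin means of the data, divided by $b$, are
$$X=F+\xi.$$
Here $F$ holds the bin means of $f/b$, and the $\xi_i$ are independent $N(0,\nu^2)$ with $\nu^2=1/(nb^{d+2})$.

Let $m$ be the largest power of two with $m^2\le b^{1/s-1}$. By (1.1), $\nu\asymp m^\gamma$. For $k=1,2,4,\dots,m$, put
$$\mu_k=(m/k)^\gamma,\qquad w^{(k)}=L^2\mu_kk^{1-d}.$$
For distinct $i,j\in\mathbb Z^d$, let $w_{ij}$ be the sum of $w^{(k)}$ over those $k$ with $\|i-j\|_\infty\le L^6k$. The estimate on bin $i$ is $bV_i(X)$, where
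$$V(X)=\arg\min_Y\ \tfrac12\|X-Y\|_2^2+\sum_{\{i,j\}\subset\Omega}w_{ij}|Y_i-Y_j|.$$
This is a fused lasso on the original sites, with weights $nb^{d+1}w_{ij}$ between representatives of the bins. Since $f$ varies by $O(b)$ on a bin, it suffices to prove
$$\mathbb E\|V(X)-F\|_1\le L^{O(1)}|\Omega|.\tag{4.1}$$

### 4.2 Linear signals have flat fits

Extend $\xi$ by independent copies to $(\mathbb Z/n\mathbb Z)^d$, and then periodically to $\mathbb Z^d$. Fix $c$ with $\|c\|_\infty=1$. For $\mu>0$, let $v=v^\mu$ be the periodic function minimizing, over one period,
$$\sum_i\big(\tfrac\mu2v_i^2-\xi_iv_i\big)+\sum_{\{i,j\}}w_{ij}|y_i-y_j|,\qquad y_i=\langle c,i\rangle+v_i .$$
The optimality condition is
$$\mu v_i+\sum_jw_{ij}\sigma_{ij}=\xi_i,\tag{4.2}$$
where $\sigma$ is periodic and antisymmetric, and $\sigma_{ij}$ is a subgradient of $|\cdot|$ at $y_i-y_j$. We call an event *negligible* if its probability is at most $\exp(-c_0L^2)$ for a constant $c_0>0$.

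**Lemma 4.2.** *Outside a negligible event, $\|v^1\|_\infty\le T:=L^5$.*

*Proof.* We lower $\mu$ from $\mu_1=m^\gamma$ to $\mu_m=1$, keeping the noise fixed.

**Step 1: basic facts.** By strong convexity, $\xi\mapsto v^\mu$ is $1/\mu$-Lipschitz in $\ell_2$. By translation invariance, all the $v_i$ have the same law. Summing (4.2) then gives $\mathbb Ev_i=0$.

Subtract $\sum_jw_{ij}\operatorname{sign}\langle c,i-j\rangle=0$ from (4.2), and sum over the maximizers of $v$ in one period. Terms between maximizers cancel, and the other edge terms are nonnegative. Doing the same for minimizers gives
$$\|v^\mu\|_\infty\le\|\xi\|_\infty/\mu.\tag{4.3}$$
Thus $\|v^{\mu_1}\|_\infty\le L$ outside a negligible event.

**Step 2: a maximum principle.** Let $v,y,\sigma$ correspond to $\mu=\mu_k$, and let $v',y',\sigma'$ correspond to $\mu'=\mu_{2k}\in[\mu/4,\mu]$. Suppose inductively that $\|v\|_\infty\le T$ outside a negligible event.

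Let $\Delta=\max(v'-v)$, and let $I$ be the set where it is attained. Summing the difference of the equations (4.2) over one period of $I$ gives
$$\sum_{i\in I}\sum_{j\notin I}w_{ij}(\sigma'_{ij}-\sigma_{ij})=\sum_{i\in I}\big((\mu-\mu')v_i-\mu'\Delta\big).$$
Every term on the left is nonnegative, so $\Delta\le3\|v\|_\infty$. By symmetry, $\|v'\|_\infty\le4\|v\|_\infty$.

Say that $i$ *overtakes* $j$ if $y_i<y_j$ and $y'_i>y'_j$. For $i\in I$, this forces $j\notin I$ and $\sigma'_{ij}-\sigma_{ij}=2$. Hence, if $\Delta\ge0$, some $i\in I$ satisfies
$$\#\{j:\|j-i\|_\infty\le L^6k,\ i\text{ overtakes }j\}\le\frac{\mu\|v\|_\infty}{2w^{(k)}}=\frac{k^{d-1}\|v\|_\infty}{2L^2}.\tag{4.4}$$

**Step 3: counting overtaken sites.** Relabel the coordinates so that $|c_1|=1$. The window
$$W_i=\{j:\ 0\le j_p-i_p<k\text{ for }p\ge2,\ \ |\langle c,j-i\rangle|\le10T\}$$
lies within distance $L^6k$ of $i$. It consists of $k^{d-1}$ columns, and along each column $\langle c,j-i\rangle$ moves in unit steps. With $\chi(h)=\min(1,\max(0,h))$, put
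$$H_i(t)=k^{1-d}\sum_{j\in W_i}\chi\big(\langle c,j-i\rangle+v_j-t\big),$$
and define $H'_i$ from $v'$ in the same way.

For $|h|\le9T$, the sum of $\chi(\langle c,j-i\rangle+h)$ over a column is within $2$ of $10T+h$. The $v_j$ have a common centered law and are bounded by $4T$ outside a negligible event. By (4.3), that event contributes $o(1)$ to the expectations below. The same holds for $v'$. Thus, for $|t|\le5T$,
$$\mathbb EH_i(t)=10T-t+O(1),\qquad\mathbb EH'_i(t)=10T-t+O(1).$$

As functions of $\xi/\nu$, both counts have Lipschitz constant at most
$$4k^{1-d}|W_i|^{1/2}\nu/\mu_k=O\big(T^{1/2}k^{\gamma-(d-1)/2}\big)=O(T^{1/2}).$$
Apply Gaussian concentration and a union bound. Outside a negligible event, both counts equal $10T-t+O(L^{7/2})$ for all $i$ and all integers $|t|\le5T$.

The site $i$ in (4.4) therefore overtakes at least
$$k^{d-1}\big[H_i(\lceil v_i\rceil)-H'_i(\lfloor v'_i\rfloor-1)\big]\ge k^{d-1}\big(\Delta-O(L^{7/2})\big)$$
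sites of $W_i$. Comparing with (4.4) gives $\Delta\le O(L^{7/2})$. Replacing $(c,\xi)$ by $(-c,-\xi)$ gives the same bound for $\max(v-v')$.

There are $O(L)$ steps, so the total increase in the sup norm is $O(L^{9/2})=o(T)$. This closes the induction. ∎

### 4.3 Gluing the linear fits

We need to know that the gradient of a polynomial usually changes little relative to its size.

**Lemma 4.3.** *Let $g$ be a nonconstant polynomial on $\mathbb R^d$ of degree at most $s$. For $h>0$, put*
$$\vartheta(o)=\min\Big\{1,\ \sup_{\|u-o\|_\infty\le h}\frac{\|\nabla g(u)-\nabla g(o)\|_\infty}{\|\nabla g(o)\|_\infty}\Big\},$$
*with $\vartheta(o)=1$ if $\nabla g(o)=0$. The average of $\vartheta$ over any axis-parallel cube of side $D$ is $O\big((h/D)\log(2+D/h)\big)$.*

The proof is in Appendix A.

*Proof of Theorem 4.1.* Divide $\Omega$ into *tiles* of side $m^2$. On each tile, let $g$ be the Taylor polynomial of $f/b$ of degree $\lceil s\rceil-1$, written in bin coordinates. Since $(m^2b)^s\le b$, we have $|g-F|=O(1)$ on the tile. Also $\nabla g=O(1)$ and $\nabla^2g=O(b)=O(m^{-2})$ there.

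If $g$ is affine, as it always is for $s\le2$, call the whole tile a *cell* and choose any point $o$ in it. Otherwise divide the tile into cells of side $m$. In each of these cells, viewed as a solid cube, choose a point $o$ where $\vartheta$ is at most its cell average, taking $h=3L^6m$. By Lemma 4.3, the average of $\vartheta(o)$ over the cells of the tile is $O(L^7/m)$.

**Step 1: a candidate fit.** For a cell $Q$, write $\nabla g(o)=a_Qc$ with $a_Q\ge0$ and $\|c\|_\infty=1$. Let $v^Q,\sigma^Q$ solve (4.2) for this $c$ and $\mu=1$. Outside a negligible event, Lemma 4.2 holds for all cells. That event contributes $o(1)$ to (4.1), because $\|V(X)\|_1\le\|X\|_1$. On its complement, define
$$Y_i=g(o)+a_Q\big(\langle c,i-o\rangle+v^Q_i\big),\qquad i\in Q.$$
Then $\|Y-F\|_\infty=O(T)$.

Choose antisymmetric subgradients $\sigma_{ij}$ of $|\cdot|$ at $Y_i-Y_j$, taking $\sigma=\sigma^Q$ inside each cell. Put $Z_i=Y_i+\sum_{j\in\Omega}w_{ij}\sigma_{ij}$, so that $V(Z)=Y$. Lemma 2.2 and (4.2) give
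$$\|V(X)-F\|_1\le\|X-Z\|_1+\|Y-F\|_1\le O(T|\Omega|)+2E_1+2E_2.$$
Here $E_1$ is the total weight of the pairs $(i,j)\in\Omega\times\mathbb Z^d$ with $j$ outside the tile of $i$. The term $E_2$ is the total weight of the pairs in a common tile with $i\in Q$, $j\notin Q$ and $\sigma_{ij}\ne\sigma^Q_{ij}$.

**Step 2: tile boundaries.** Since $\gamma\le2$, each tile contributes to $E_1$ at most
$$L^{O(1)}m^{2(d-1)}\sum_kw^{(k)}k^{d+1}\le L^{O(1)}m^{2(d-1)}\sum_km^\gamma k^{2-\gamma}\le L^{O(1)}m^{2d}.$$
Thus $E_1\le L^{O(1)}|\Omega|$. If $s\le2$, then $E_2=0$ and the proof is complete.

**Step 3: cell boundaries.** Suppose now that $d\le3$, so that $\gamma\le1$. Consider a cell $Q$ of side $m$ with $\vartheta(o)<1$. Every $j$ in the same tile within distance $L^6m$ of $Q$ satisfies
$$Y_j=g(o)+a_Q\langle c,j-o\rangle+O\big(L^6a_Q(1+m\vartheta(o))\big).$$
Hence $\sigma_{ij}$ and $\sigma^Q_{ij}$ both equal $\operatorname{sign}\langle c,i-j\rangle$ unless $|\langle c,i-j\rangle|=O\big(L^6(1+m\vartheta(o))\big)$.

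At scale $k$, this leaves at most $L^{O(1)}k^{d-1}(1+m\vartheta(o))$ offsets $j-i$. The same count holds trivially if $\vartheta(o)=1$. Each offset takes $O(L^6km^{d-1})$ points of $Q$ outside $Q$. So $Q$ contributes to $E_2$ at most
$$L^{O(1)}m^{d-1}(1+m\vartheta(o))\sum_km^\gamma k^{1-\gamma}\le L^{O(1)}m^d(1+m\vartheta(o)).$$
Summing over the cells gives $E_2\le L^{O(1)}|\Omega|$, which proves (4.1). ∎

## 5 Consequences

Theorems 3.1 and 4.1 together give the main result.

**Theorem 5.1.** *In the setting of Section 2.2, the best worst-case risk among solar penalties whose group preserves the Poisson or logistic generator satisfies, for large $n$,*
$$\mathcal R_n\ge n^{-1/\kappa}(\log n)^{-4}.$$
*If $d\le3$ or $s\le2$, then also $\mathcal R_n\le n^{-1/\kappa}(\log n)^{O(1)}$.*

The lower bound passes to root mean squared error by the Cauchy–Schwarz inequality.

### 5.1 Trend filtering

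The minimax rate is $n^{-s/(2s+d)}$ (Stone, 1982). It is obtained from (1.1) by replacing $\gamma$ with $d$. Since $\gamma<d$, graph penalties lose a power of $n$ in every dimension as soon as $s>1$.

For $d=1$ and integer $s$, trend filtering of degree $s-1$ attains the minimax rate in probability (Tibshirani, 2014). For $s=2$ that rate is $n^{-2/5}$. Any change of its base vectors that brings the Poisson or logistic likelihood under Vu's theorem slows the worst-case risk to $n^{-1/3}$ at best, up to logarithms.

### 5.2 Fused lasso and total variation

For $d=2$ and $d=3$, the best exponent increases strictly with $s$, with limits $2/7$ and $1/4$. A penalty on first differences thus continues to gain from derivatives of every order. For $s=2$ in the plane, the best rate is $n^{-4/15}$. This lies between the Lipschitz rate $n^{-1/4}$ and the minimax rate $n^{-1/3}$.

**Comparison with existing results.** The closest result we know is Proposition 19 of Hütter and Rigollet (2016). It treats the nearest-neighbor grid and $s\le1$. For Lipschitz signals, and hence for smoother ones, it gives root mean squared error $n^{-1/(2d)}$ up to logarithms. In mean absolute error, Theorem 4.1 improves on the resulting planar rate $n^{-1/4}$ for every $s>1$, using a different graph.

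Sadhanala, Wang and Tibshirani (2016) study bounded variation classes on the grid. Chatterjee and Goswami (2021) and Zhang (2026) prove lower bounds for the grid penalty on piecewise constant images. Chatterjee and Ghoshal (2026) give pointwise formulas for the fit on a given graph. Theorem 3.1 differs from these results in holding for all graphs, weights and order constraints at once.

**Sources of the ideas.** Analysis of graph penalties through level sets is standard; see Bach (2011). Deriving an accuracy barrier from order preservation is in the spirit of Godunov (1959). The fits in Lemma 4.2 are random analogues of the planelike minimizers of Caffarelli and de la Llave (2001). The change at $d=5$ agrees with the critical dimension predicted for interfaces in a random field (Grinstein and Ma, 1982). Our proofs use no results from these four works.

## 6 Discussion

The permutation symmetry that lets one fit serve many likelihoods has a polynomial statistical cost on smooth signals. Three questions are not settled here.

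**The remaining exponents.** For $d\ge4$ and $s>2$, we do not know whether the lower bound is attained. Lemma 4.2 holds in this range. The only step that fails is the bound on cell boundaries, where short edges dominate.

**Beyond solar penalties.** The least squares reduction also holds for base polytopes of submodular functions (see Kirisits, Scherzer and Setterqvist, 2019). Lemma 3.2 freezes individual edges, and we have no substitute for it in that generality.

**Other noise and adaptive weights.** The lower bound applies one fixed penalty to many signals with the same additive Gaussian noise. It does not cover Poisson or Bernoulli observations, or weights chosen from the data.

## A Additional proofs

### A.1 Proof of Lemma 2.2

The set $C$ is a polyhedron. Away from finitely many hyperplanes, projection onto $C$ agrees locally with projection onto the affine hull of one face. A face of $C$ is a sum of faces of the sets $I_er_e$, so its direction space is spanned by some of the $r_e$.

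The orthogonal complement of this space consists of the vectors that are constant on the connected components of those edges. It contains $U(x)$, and $J(x)$ is the orthogonal projection onto it.

Integrating along segments and using continuity gives $U(x)-U(x')=D(x-x')$ for a doubly stochastic matrix $D$ depending on $x$ and $x'$. This proves the claims about order, constants and norms. Sums are preserved because every $r_e$ has sum zero. ∎

### A.2 Proof of Lemma 4.3

By Taylor's formula, $\vartheta$ is bounded almost everywhere by the sum of $\min\{1,h^{|\beta|}|\partial^\beta p/p|\}$ over the nonzero first derivatives $p$ of $g$ and the multi-indices $\beta\ne0$.

Each nonzero ratio $h^{|\beta|}|\partial^\beta p/p|$ is a product of factors $h|\partial_lq/q|$, where $q$ is a nonzero derivative of $g$. For nonnegative numbers, $\min\{1,\prod x_j\}\le\sum\min\{1,x_j\}$. It therefore suffices to average $\min\{1,h|\partial_lq/q|\}$.

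On almost every line in direction $l$, we have $|\partial_lq/q|\le\sum_\zeta|t-\zeta|^{-1}$. Here $t$ is the coordinate along the line, and $\zeta$ runs over the at most $s$ complex roots of $q$ on it. The integral of $\min\{1,h/|t-\zeta|\}$ over an interval of length $D$ is $O(h\log(2+D/h))$. Fubini's theorem completes the proof. ∎

## References

Bach, F. (2011). Shaping level sets with submodular functions. *NIPS*. arXiv:1012.1501.

Caffarelli, L. A. and R. de la Llave (2001). Planelike minimizers in periodic media. *Comm. Pure Appl. Math.* 54.

Chatterjee, S. and D. Ghoshal (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

Chatterjee, S. and S. Goswami (2021). New risk bounds for 2D total variation denoising. *IEEE Trans. Inform. Theory* 67.

Crandall, M. G. and L. Tartar (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.

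Dümbgen, L. and A. Kovac (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* 3.

Godunov, S. K. (1959). A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.* 47.

Grinstein, G. and S.-k. Ma (1982). Roughening and lower critical dimension in the random-field Ising model. *Phys. Rev. Lett.* 49.

Hütter, J.-C. and P. Rigollet (2016). Optimal rates for total variation denoising. *COLT*. arXiv:1603.09388.

Kirisits, C., O. Scherzer and E. Setterqvist (2019). Invariant φ-minimal sets and total variation denoising on graphs. arXiv:1807.10514.

Sadhanala, V., Y.-X. Wang and R. J. Tibshirani (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NIPS*. arXiv:1605.08400.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

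Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.

Vu, V. Q. (2018). Computational sufficiency, reflection groups, and generalized lasso penalties. arXiv:1809.02857.

Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
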